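# Signal Strength versus Running Time in Query-Driven Anomaly Detection: A Sharp Threshold for Minor-Free Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the shape of an anomaly should make weaker signals detectable, but searching a network for a shape is expensive. We determine how much of the benefit survives a time limit. A fixed connected query $Q$ has at most $n^a$ type-preserving copies in an $n$-vertex network, and the noisy attributes on one unknown copy may be anomalous. We define an explicit signal-to-cost ratio $\Lambda_w$ from the pieces of $Q$ whose treewidth and boundary size are at most $w$. If $\Lambda_w>1$, scanning for these pieces detects the anomaly in time $n^{O(w)}$. Conversely, assume the non-uniform Exponential Time Hypothesis, and let $Q$ have no $K_h$ minor. If $\Lambda_w\le 1-\delta$ and $w\ge1/\varepsilon$, then for infinitely many $n$ there is a distribution of networks on which circuits of size $n^{\varepsilon w}$ are asymptotically no better than guessing. Here $\varepsilon>0$ depends only on $h$ and $\delta$. The threshold is thus sharp in the signal strength, and a constant factor is lost in the time exponent. For bounded-degree queries we obtain a weaker converse that loses a factor $O(\log|V(Q)|)$ in the signal and requires a larger width.

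## 1 Introduction

Wu et al. [2017] proposed to search an attributed network for an anomalous subgraph of a prescribed shape, such as the star or biclique of a cyber attack. Their algorithm projects repeatedly onto the copies of a query graph. Since that projection is NP-hard, they replace the query by a spanning tree. Their analysis assumes an exact projection, and its error term ranges over all vertex sets of up to twice the query size. It therefore leaves the motivating question open:

*How much weaker a signal can an efficient algorithm detect because it knows the shape?*

We answer this for typed queries that exclude a fixed minor, including all planar queries. An efficient algorithm can use the parts of the query that have low treewidth, and it pays $\log n$ bits for each vertex at which it cuts such a part loose. Under a worst-case complexity assumption, no efficient algorithm does substantially better.

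**Related work.** Earlier results fall into two groups.

1) **Detection of structured anomalies.** Statistical limits were studied by Addario-Berry et al. [2010] and Arias-Castro et al. [2011]. Efficient projections exist for connected supports [Hegde et al., 2015; Chen and Zhou, 2016]. Computational limits have been derived from the planted clique conjecture [Ma and Wu, 2015; Brennan et al., 2018], or for low-degree polynomial tests [Elimelech and Huleihel, 2025; Choi et al., 2026]. These limits concern signals planted in random matrices or on the edges of a complete graph. Here the network is an input, and the signal lies on its vertices.

2) **Lower bounds from worst-case assumptions.** Marx [2010] showed that finding a typed copy is hard when the query has large treewidth. This does not settle detection, because the attributes are hints about where the copy lies. Zhang et al. [2014] obtained a gap for sparse regression with estimators that must output sparse vectors. The closest work is by Blanc et al. [2025], who derive sample–time trade-offs for specially constructed PAC learning problems from the hardness of NP. Their reduction, like that of Ghoshal et al. [2024] for constraint satisfaction with advice, enumerates the side information. We borrow the idea that a slow reduction can afford a small amount of information. In our problem, however, the attributes can carry arbitrarily more information than the reduction can enumerate.

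Our contributions are as follows.

- **A test for every query.** It succeeds in time $n^{O(w)}$ whenever $\Lambda_w>1$.
- **A matching lower bound for minor-free queries.** Under the non-uniform Exponential Time Hypothesis, it holds against all circuits of size $n^{\varepsilon w}$ whenever $\Lambda_w\le1-\delta$ and $w\ge1/\varepsilon$. It also rules out finding a single anomalous vertex. We know of no earlier sharp threshold for a class of anomaly shapes that rests on a worst-case assumption.
- **Weaker bounds for other queries.** Under the same hypothesis, we treat bounded-degree queries up to a logarithmic factor. We also show that every query of large treewidth has a gap between statistical and efficient detection.

## 2 Problem Formulation

Logarithms are to base 2.

**Query Graph.** The query $Q=(V,E)$ is connected, has $k\ge2$ vertices, and is fixed as $n\to\infty$. For $P\subseteq V$, let $N(P)$ be the set of vertices outside $P$ with a neighbor in $P$. Put $N[P]=P\cup N(P)$.

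**Match Model.** Each vertex of a network $G$ has a *type* in $V$. A *copy* of $Q$ is a map $\phi:V\to V(G)$ that sends each $v$ to a vertex of type $v$ and sends edges to edges. Copies of induced subgraphs of $Q$ are defined in the same way. For fixed $a\ge0$, the class $\mathcal G_n(a)$ consists of the $n$-vertex networks with between $1$ and $n^a$ copies. When $a=0$, the copy is unique.

**Attributes.** Each type $v$ has a normal law $\mathsf N_v$ and an anomalous law $\mathsf A_v$, which may depend on $n$. We assume that $L_v=d\mathsf A_v/d\mathsf N_v$ exists and that

$$\frac{\log L_v(Y)}{\log n}\longrightarrow\rho_v\in(0,\infty)\quad\text{in probability, for }Y\sim\mathsf A_v. \tag{1}$$

We call $\rho_v$ the *strength* of $v$, and write $\rho(U)=\sum_{v\in U}\rho_v$. Section 4.3 gives Gaussian and Poisson examples.

**Detection.** The attributes are independent. Under the null hypothesis they are all normal. Under the alternative, those on one unknown copy are anomalous. A test knows $Q$, $a$ and the laws, and receives $G$ and the attributes. Its *risk* is the sum of its two error probabilities, maximized over $G\in\mathcal G_n(a)$ and the copy. For lower bounds, a test is a Boolean circuit that reads an arbitrary finite encoding of each attribute.

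**Assumption.** The *non-uniform Exponential Time Hypothesis* (ETH) states that, for some $\gamma_0>0$, no circuit family of size $2^{\gamma_0 s}$ decides 3-SAT on $s$ variables for all large $s$. By sparsification [Impagliazzo et al., 2001], $s$ may equivalently count clauses.

## 3 Preliminary: Low-Treewidth Pieces of a Query

A *piece of width $w$* is a nonempty set $P\subseteq V$ with $|N(P)|\le w$ and $\mathrm{tw}(Q[N[P]])\le w$. Such sets are essentially the protrusions of Bodlaender et al. [2016].

A *relaxation of width $w$* is a nonempty family $\mathcal P$ of pairwise disjoint, pairwise non-adjacent pieces of width $w$. Its signal and its cost are

$$\rho(\mathcal P)=\rho\Big(\bigcup_{P\in\mathcal P}N[P]\Big),\qquad b(\mathcal P)=\sum_{P\in\mathcal P}|N(P)|.$$

For an integer $w\ge1$, define

$$\Lambda_w=\max\left\{\max_{v\in V}\rho_v,\ \ \max_{\mathcal P\text{ of width }w}\frac{\rho(\mathcal P)}{a+b(\mathcal P)}\right\}, \tag{2}$$

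where a positive number divided by zero is $\infty$.

The value $\Lambda_w$ is nondecreasing in $w$. For $w\ge\mathrm{tw}(Q)$ it equals $\max\{\max_v\rho_v,\rho(V)/a\}$, because $\{V\}$ is then a relaxation of cost zero. If this last value is below 1, no test succeeds at any running time (see the end of Appendix B).

## 4 Methodology

### 4.1 The Piecewise Scan

Give a vertex $u$ of type $v$ and attribute $y_u$ the score $s(u)=\lfloor\log L_v(y_u)\rfloor$, clipped to the interval $[0,\lceil2\rho_v\log n\rceil]$.

Suppose that $\Lambda_w>1$. If some $\rho_v>1$, the test thresholds the largest score of type $v$. Otherwise it uses a relaxation with $\rho(\mathcal P)>a+b(\mathcal P)$.

> **Algorithm 1: Piecewise Scan**
>
> **Input:** $G$, the scores, $\mathcal P$, and a number $\tau$ with $b(\mathcal P)<\tau<\rho(\mathcal P)-a$.
>
> 1. Partition $\bigcup_P N[P]$ into sets $O_P\subseteq N[P]$, one for each $P\in\mathcal P$.
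> 2. For a copy $\psi$ of $Q[N[P]]$, let $\mathrm{ext}_P(\psi)$ count the copies of $Q[N[P]]$ that agree with $\psi$ on $N(P)$.
> 3. For each $P$, compute $Z_P=\max_\psi\big\{\sum_{v\in O_P}s(\psi(v))-\lceil\log \mathrm{ext}_P(\psi)\rceil\big\}$.
> 4. Report an anomaly if $\sum_PZ_P\ge\tau\log n$. Output the vertices $\psi(v)$, $v\in O_P$, of the maximizers.

The pieces are matched independently, so their matches need not form a copy of $Q$. The penalty in Step 3 charges each match for the number of competitors with the same boundary.

### 4.2 Theoretical Analysis

**Theorem 1 (Detection).** *For every query, if $\Lambda_w>1$, then the Piecewise Scan has risk $o(1)$. Given the scores, it uses $O(n^{2w+1})$ operations on $O(\log n)$-bit integers. Under the alternative, its output of at most $k$ vertices contains an anomalous vertex with probability $1-o(1)$.* (Proof: Appendix A.)

**Definition 1.** The problem $(Q,a,\rho)$ is *$c$-hard* if, for infinitely many $n$, there is a distribution of networks $G\in\mathcal G_n(a)$ with a planted copy for which the following hold along these $n$, for all laws satisfying (1):

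- Every test of size $n^c$ has error probabilities summing to $1-o(1)$.
- Every circuit of size $n^c$ that outputs at most $k$ vertices includes an anomalous one with probability $o(1)$.

**Theorem 2 (Sharp threshold).** *Assume non-uniform ETH. For every $h$ and $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. If $Q$ has no $K_h$ minor, $w\ge1/\varepsilon$ and $\Lambda_w\le1-\delta$, then $(Q,a,\rho)$ is $\varepsilon w$-hard.* (Proof: Appendices B and C.)

The constant $\varepsilon$ does not depend on $k$, $a$, $\rho$ or $w$.

**Theorem 3 (Other queries).** *Assume non-uniform ETH, and let $c\ge1$.*

*(i) For every $\Delta$ there are $w$ and $\varepsilon>0$ such that $(Q,a,\rho)$ is $c$-hard whenever $Q$ has maximum degree at most $\Delta$ and $\Lambda_w\le\varepsilon/\log k$.*

*(ii) There are $w$ and $\varepsilon>0$ such that $(Q,0,\rho)$ is $c$-hard whenever $\mathrm{tw}(Q)\ge w$ and $\rho(V)\le\varepsilon$.* (Proof: Appendices B and C.)

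**Discussion.** To hide the anomaly at $v$, it suffices that the location $\phi(v)$ contain slightly more than $\rho_v\log n$ random bits of its own. Only $a\log n$ truly random bits are available in total. We make the rest from hard satisfiability instances placed in grid-like parts of $Q$. These supply pseudorandom bits, which are routed through the query to the vertices that need them. A vertex can carry about $\log n$ bits. When the routing is impossible, a minimum cut leads to a relaxation that the Piecewise Scan can use. This duality is why the two bounds meet at 1.

### 4.3 Application to Graph Scan Statistics

**Elevated mean.** Let $\mathsf N_v=\mathcal N(0,1)$ and $\mathsf A_v=\mathcal N(\mu_v,1)$. Then (1) holds when $\mu_v^2=2\rho_v\ln n$.

**Expectation-based Poisson.** Let $\mathsf N_v=\mathrm{Poisson}(\lambda_v)$ and $\mathsf A_v=\mathrm{Poisson}(q\lambda_v)$, with fixed $q>1$. Then (1) holds when $\lambda_v(q\ln q-q+1)=\rho_v\ln n$. The left side is the expectation-based Poisson score of the mean anomalous count.

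In both cases $\ln L_v$ has anomalous mean $\rho_v\ln n$ and variance $O(\ln n)$, which gives (1).

## 5 Case Study

Both examples have a unique copy ($a=0$) and a common strength $\rho$. With unlimited time, every $\rho>0$ is detectable. The lower bounds assume non-uniform ETH.

**Grid-shaped query.** Let $Q$ be the $g\times g$ grid, and let $P$ be a piece of width $w<g/2$ with $b=|N(P)|$. The rows and columns that miss $N(P)$ form a connected subgraph of treewidth greater than $w$. This subgraph cannot lie in $P$, so it misses $N[P]$. Hence $|N[P]|\le b^2$, and $\Lambda_w\le\rho w$.

For $2\le w\le g$, the corner $\{(i,j):i+j\le w\}$ gives $\Lambda_w\ge\rho(w+1)/2$. For $w\ge g$ we have $\Lambda_w=\infty$. Thus there is an absolute constant $\rho_0>0$ such that, for $1/g\le\rho\le\rho_0$, the optimal running time is

$$n^{\Theta(1/\rho)}.$$

The implied constants are absolute. In the Gaussian model this time is $\exp(\Theta(\ln^2n/\mu^2))$.

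**Grid with a tail.** Attach a path of $p\ge2w$ new vertices to the grid, with $g>2w$. As before, $N[P]$ contains at most $b^2$ grid vertices, so $|N[P]|/b\le(p+b^2)/b\le p+1$. The tail attains equality, so $\Lambda_w=\rho(p+1)$.

Thus $O(n^3)$ operations suffice for $\rho>1/(p+1)$. For any $c$ and $\delta$, once $p$ and $g$ are large enough, the problem is $c$-hard for $\rho\le(1-\delta)/(p+1)$. The grid can contain almost all of the signal and still be of no use.

## 6 Conclusions

For typed minor-free queries, scanning low-treewidth pieces is optimal under non-uniform ETH, up to an arbitrarily small loss in signal and a constant factor in the time exponent. Our lower bounds concern worst-case networks supplied as input. They do not cover untyped queries, or unlimited preprocessing of the network. It remains open whether Theorem 2 holds with $\varepsilon$ independent of $h$.

## A Proof of Theorem 1

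We have $2^{s(u)}\le1+L_v(y_u)$, so a normal vertex satisfies $\mathbb E\,2^{s(u)}\le2$. An anomalous vertex of type $v$ has $s(u)/\log n\to\rho_v$ in probability.

If $\rho_v>1$, use the threshold $\tau\log n$ with $1<\tau<\rho_v$, and output the maximizer. The probability that some normal vertex of type $v$ reaches the threshold is at most $2n^{1-\tau}$. The anomalous vertex reaches it with probability $1-o(1)$.

Now consider Algorithm 1. For a tuple $(\psi_P)_{P\in\mathcal P}$, let $z$ be the sum of the expressions in Step 3. The scored vertices have distinct types, so their attributes are independent. If all of them are normal, then $\mathbb E\,2^z\le2^k\prod_P\mathrm{ext}_P(\psi_P)^{-1}$. Also,

$$\sum_{\psi}\mathrm{ext}_P(\psi)^{-1}\le n^{|N(P)|}.$$

By Markov's inequality, the probability that some tuple with only normal scored vertices has $z\ge\tau\log n$ is at most $2^kn^{b(\mathcal P)-\tau}=o(1)$. This holds under both hypotheses.

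Let $\phi$ be the planted copy. For each $P$, replace $\phi$ on $P$ by any copy of $Q[N[P]]$ that agrees with $\phi$ on $N(P)$. The pieces are disjoint and non-adjacent, so every combination of replacements gives a different copy of $Q$. Therefore

$$\prod_P\mathrm{ext}_P(\phi|_{N[P]})\le n^a.$$

The restrictions of $\phi$ thus have $z\ge(\rho(\mathcal P)-a-o(1))\log n>\tau\log n$ with probability $1-o(1)$. This proves detection. It also shows that the maximizing tuple contains an anomalous scored vertex.

Each piece has at most $n^w$ boundary assignments. For each one, dynamic programming over a tree decomposition computes the count and the maximum score in $O(n^{w+1})$ operations. ∎

## B The Reduction

A *mesh of order $s$* in $Q$ consists of pairwise disjoint paths $R_1,\dots,R_s$ (rows) and pairwise disjoint connected sets $C_1,\dots,C_s$ (columns), such that every row meets every column. Its $i$th *cross* is $X_i=R_i\cup C_i$, and its $i$th *terminal* is the last vertex of $R_i$. The mesh is *$\kappa$-light* if $\rho(X_i)\le\kappa$ for all $i$.

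Each vertex lies in at most two crosses. Any nonempty subfamily of the crosses is again a mesh, and its union is connected.

**Definition 2.** Suppose that $\rho_v\le1-\delta$ for all $v$. A *$(t,\kappa,\delta)$-supply* is a possibly empty family of vertex-disjoint $\kappa$-light meshes of order $t$ whose set $T$ of terminals satisfies

$$\rho(N[P])\le(1-\delta)\big(a+|N(P)|\big)+\kappa|T\cap P|\qquad\text{for all }P\subseteq V. \tag{3}$$

**Proposition 1.** *Assume non-uniform ETH. For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)\in(0,1/2)$ such that, for every $t\ge1/\kappa$, a problem with a $(t,\kappa,\delta)$-supply is $\kappa t$-hard.*

### B.1 Pseudorandom bits

An *instance of length $r$*, with $3\mid r$, is a pair $I=(B,\beta)\in\mathbb F_2^{r\times r}\times\mathbb F_2^r$. A *solution* is a vector $x$ with $Bx=\beta$ in which none of the $r/3$ consecutive triples is zero.

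We use the multi-bit form of the theorem of Goldreich and Levin [1989]. Let $A\in\mathbb F_2^{M\times r}$ and $U\in\mathbb F_2^M$ be uniform. Given a predicate that distinguishes $(A,Ax)$ from $(A,U)$ with advantage $\eta$, one can compute a list containing $x$, with probability at least $1/2$, in $(r2^M/\eta)^{O(1)}$ steps and calls. This form follows from the one-bit theorem by a hybrid over the rows of $A$, guessing the bits of the preceding rows.

**Lemma 1.** *Assume non-uniform ETH. There is $\gamma\in(0,1)$ such that, for every $t$, infinitely many multiples $r$ of $3t$ admit a distribution $\mathcal D_r$ with the following property. It is supported on instances $I$ with a unique solution $x_I$. For every $M\le\gamma r$, circuits of size $2^{\gamma r}$ distinguish $(I,A,Ax_I)$ from $(I,A,U)$ with advantage less than $2^{-\gamma r}$.*

*Proof.* Suppose that the claim fails for $\gamma$ and $t$. Then, for all large multiples $r$ of $3t$, every distribution on uniquely solvable instances has a distinguisher. Its advantage is at least $2^{-\gamma r}/2$ on a set of instances of probability at least $2^{-\gamma r}/2$. Apply the Goldreich–Levin algorithm, check its candidates, and fix its coins. This gives a circuit of size $2^{O(\gamma r)}$ that solves a $2^{-\gamma r}/4$ fraction of the distribution.

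Apply this repeatedly to the uniform distribution on the uniquely solvable instances not yet solved. There are at most $2^{r^2+r}$ instances, so $O(r^22^{\gamma r})$ rounds suffice. Hence one circuit of size $2^{O(\gamma r)}$ solves every uniquely solvable instance.

A 3-CNF formula with at most $r/3$ clauses, padded by repetition, gives an instance of length $r$. Use one bit for each literal occurrence, and linear equations to make occurrences of the same variable consistent. If the formula is satisfiable, adding random linear equations leaves a unique solution with probability $\Omega(1/r)$ [Valiant and Vazirani, 1986]. Gaussian elimination reduces a consistent system to at most $r$ equations.

Repeating and fixing the coins gives circuits of size $2^{O(\gamma r)}$ for 3-SAT with $r/3$ clauses, for all large multiples $r$ of $3t$. The constant in the exponent is absolute. For small $\gamma$, independent of $t$, this contradicts ETH. ∎

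### B.2 The network

Set $D=\lceil24/\delta\rceil$ and $\kappa=\gamma/(20D)$. Take a large $r=td$ from Lemma 1, and put

$$n=2^{Dd},\qquad m=\lceil5\kappa\log n\rceil,\qquad \bar\ell=\lfloor(1-\delta/2)\log n\rfloor,\qquad \ell_v=\lceil(1+\delta/2)\rho_v\log n\rceil .$$

Then $n^{20\kappa t}=2^{\gamma r}$. For large $r$, we also have $m\le d$, $2tm\le\gamma r$ and $\ell_v\le\bar\ell$.

**Lemma 2.** *There is a multiset of paths in $Q$, called wires, with the following properties. Exactly $\ell_v$ wires end at $v$, and at most $\bar\ell$ contain $v$. At most $a\log n$ wires are designated free. All others start at terminals, at most $m$ at each. Wires may consist of a single vertex.*

*Proof.* Form a flow network with a source, a sink, a node $o$, and nodes $v^-,v^+$ for each $v\in V$. Its arcs are:

- source $\to o$, of capacity $\lfloor a\log n\rfloor$;
- source $\to v^-$, of capacity $m$, for $v\in T$;
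- $v^-\to v^+$, of capacity $\bar\ell$, and $v^+\to$ sink, of capacity $\ell_v$;
- $o\to v^-$ for all $v$, and $u^+\to v^-$ for adjacent $u,v$, of infinite capacity.

In a finite cut, let $P$ be the set of $v$ with $v^-$ on the sink side. Every $v\notin P$ contributes at least $\ell_v$, and every $v\in N(P)$ contributes at least $\bar\ell$. If $P=\emptyset$, the capacity is at least $\sum_v\ell_v$. Otherwise $o$ is on the sink side, and the capacity is at least

$$\lfloor a\log n\rfloor+m|T\cap P|+\bar\ell\,|N(P)|+\sum_{v\notin N[P]}\ell_v .$$

Multiply (3) by $(1+\delta/2)\log n$. We have $(1+\delta/2)(1-\delta)<1-\delta/2$, and the right side of (3) is positive. So the first three terms exceed $\sum_{v\in N[P]}\ell_v$ by $\Omega(\log n)$, which absorbs the rounding.

An integral maximum flow therefore saturates all sink arcs. Decompose it into paths, and call those through $o$ free. ∎

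For each mesh $H$, independently draw $I_H=(B,\beta)\sim\mathcal D_r$ and uniform matrices $A_H,A_H'\in\mathbb F_2^{tm\times r}$. Let $x_H$ be the solution, and put

$$e_H=A_Hx_H,\qquad e_H'=A_H'x_H.$$

Split each of $x_H,\beta,e_H,e_H'$ into $t$ equal segments. Let $W_{ij}$ be the $(d+2m)\times d$ matrix formed by stacking the $(i,j)$ blocks of $B$, $A_H$ and $A_H'$. Choose a vertex $v_{ij}\in R_i\cap C_j$.

A *label* for $v\in V$ is a bit string with the following fields. The constraints on each field are listed with it.

1. **Column field** ($d$ bits, if $v$ is in a column). It has no zero triple. Adjacent vertices of the same column have equal fields.
2. **Row field** ($d+2m$ bits, if $v\in R_i$). It equals the row field of the predecessor of $v$, or zero at the first vertex, plus $W_{ij}$ times the column field of $v$ if $v=v_{ij}$. At the terminal, its first $d$ bits equal the $i$th segment of $\beta$.
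3. **Mask field** ($m$ bits for each cross containing $v$). Adjacent vertices of that cross have equal fields. At its terminal, the field equals the last $m$ bits of the row field.
4. **Wire bits** (one for each wire containing $v$). Consecutive vertices of a wire have equal bits. The non-free wires starting at a terminal copy distinct positions among the middle $m$ bits of its row field.

Each constraint involves one vertex or two adjacent vertices. The network $G$ has a vertex of type $v$ for every label for $v$, whether or not it satisfies the constraints. For $uv\in E$, join a label for $u$ to a label for $v$ when they satisfy all constraints involving no other query vertex.

A label has at most $2d+4m+\bar\ell\le(1-\delta/4)\log n$ bits. We may therefore add isolated vertices to reach exactly $n$. The vertex set is fixed, and the edges can be computed from the instances and matrices by a circuit of size $n^3$.

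In any copy, the columns of $H$ spell a vector with no zero triple, and the rows verify $Bx=\beta$. That vector must be $x_H$. The terminals then hold the segments of $e_H$ and $e_H'$. So copies correspond exactly to the values $f$ of the free wires, and $G\in\mathcal G_n(a)$. Plant the copy $\phi$ given by a uniform $f$.

Three properties will be used.

- **(P1)** For $v\notin V(H)$, the label $\phi(v)$ can be computed from $e_H$, $f$, and the instances, matrices and solutions of the other meshes.
- **(P2)** For $v$ in the $i$th cross of $H$, the label $\phi(v)$ contains the $i$th segment of $e_H'$.
- **(P3)** For $v$ in no mesh, $\phi(v)$ consists only of wire bits.

The computations in (P1) and (P3) still give vertices of $G$ if the strings $e_H$ are replaced by arbitrary strings.

### B.3 Decoding from a test

Condition $\mathsf A_v$ on the event $L_v\le n^{(1+\delta/4)\rho_v}$. By (1), this changes the experiment by $o(1)$ in total variation. From now on, $\mathsf A_v$ and $L_v$ refer to the conditioned law. Thus

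$$L_v\le\Gamma_v:=2n^{(1+\delta/4)\rho_v},\qquad \mathbb E_{\mathsf N_v}L_v=1,\qquad \mathbb E_{\mathsf N_v}L_v^2\le\Gamma_v .$$

Fix a network, a test, a nonempty set $J\subseteq V$, and any set of anomalous vertices whose types are outside $J$. Let $F\in[0,1]$ be the probability that the test reports an anomaly, as a function of the attributes with types in $J$. For a tuple $\psi$ with one vertex of each type in $J$, put

$$\widehat F(\psi)=\mathbb E\Big[F\prod_{v\in J}\big(L_v(y_{\psi(v)})-1\big)\Big],\qquad \Gamma=\prod_{v\in J}\Gamma_v ,$$

where the attributes with types in $J$ are normal. The next lemma adapts the prefix search of Kushilevitz and Mansour [1993].

**Lemma 3.** *Fix $\eta>0$. With $O(n\Gamma^3\log n)$ calls to the test on sampled attributes, one can output at most $2\Gamma/\eta^2$ tuples that, with probability at least $1/2$, include every $\psi$ with $|\widehat F(\psi)|\ge\eta$.*

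*Proof.* Identify $J$ with $\{1,\dots,j\}$. For a prefix $\psi=(\psi_1,\dots,\psi_i)$, let $F_\psi$ be the expectation of $F\prod_{l\le i}(L_l(y_{\psi_l})-1)$ over the attributes of types $1,\dots,i$. Put $w(\psi)=\mathbb EF_\psi^2$.

The products belonging to different prefixes of length $i$ are orthogonal, with squared norm at most $\Gamma_1\cdots\Gamma_i$. Bessel's inequality gives

$$\sum_{|\psi|=i}w(\psi)\le\Gamma_1\cdots\Gamma_i .$$

If $\psi$ extends to a tuple with $|\widehat F|\ge\eta$, then Cauchy–Schwarz gives

$$w(\psi)\ge\tau_i:=\eta^2/(\Gamma_{i+1}\cdots\Gamma_j).$$

The function $F_\psi$ is an alternating sum of $2^i$ acceptance probabilities, one for each choice of which prefix vertices are anomalous. Take two such alternating sums of test outputs, sharing the attributes of types $i+1,\dots,j$ and otherwise independent. Their product has mean $w(\psi)$ and absolute value at most $4^k$. So $O(\Gamma^2\log n)$ calls estimate $w(\psi)$ within $\tau_i/4$, with failure probability at most $n^{-k-1}$.

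Proceed by length. Extend each retained prefix in all ways, and retain the extensions whose estimates are at least $3\tau_i/4$. Return the empty list if more than $2\Gamma/\eta^2$ are retained at any length. When all estimates are accurate, this does not happen, and every required prefix survives. ∎

### B.4 Proof of Proposition 1

Consider any sequence of tests of size $n^{2\kappa t}$. For $S\subseteq V$, let $p(S)$ be the probability of reporting an anomaly when exactly the vertices of $\phi(S)$ are anomalous. We show that $p(V)-p(\emptyset)=o(1)$.

The distinguishers below use coins, sampled attributes, and solved instances for the other meshes. These samples are independent of the distinguisher's input, so they can be fixed by averaging. No efficient sampler is needed.

**Step 1: remove the signal on the meshes.** We claim that, for a mesh $H$ and a set $S$ disjoint from $V(H)$,

$$p(S\cup V(H))-p(S)=o(1). \tag{4}$$

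The difference is the sum, over nonempty $J\subseteq V(H)$, of

$$\partial_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,p(S\cup J').$$

If (4) fails, there are a fixed $J$ and a constant $\eta>0$ with $|\partial_J|\ge2\eta$ along a subsequence.

Define $F$ using $G$ and the anomalous set $\phi(S)$. Then $\partial_J=\mathbb E\,\widehat F(\phi|_J)$. Since $|\widehat F|\le2^k$, we have $|\widehat F(\phi|_J)|\ge\eta$ with probability at least $\eta2^{-k}$.

Build a distinguisher whose input is $(I_H,A_H,A_H',e,e')$. It constructs $G$, computes $\phi(S)$ from $e$ by (P1), and runs Lemma 3. It accepts if some listed tuple has all its mask fields equal to the corresponding segments of $e'$.

If $(e,e')=(e_H,e_H')$, it accepts with probability at least $\eta2^{-k-1}$, by (P2).

If $(e,e')$ is uniform, then $e'$ is independent of the list. Suppose that $J$ meets $q\ge1$ crosses. Lightness gives $\rho(J)\le\kappa q$, so $\Gamma\le2^kn^{5\kappa q/4}$. The acceptance probability is at most

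$$2\Gamma\eta^{-2}\,2^{-mq}=o(1).$$

Since $q\le t$ and $\kappa t\ge1$, the distinguisher has size at most $n^{8\kappa t+5}\le2^{\gamma r}$. This contradicts Lemma 1 with $M=2tm$, and proves (4).

Apply (4) once for each mesh. It follows that $p(V)-p(S_0)=o(1)$, where $S_0$ is the set of vertices in no mesh.

**Step 2: make the wire bits uniform.** By (P3), the remaining anomalous locations depend only on $f$ and the strings $e_H$. Replace these strings, one at a time, by independent uniform strings, leaving $G$ unchanged. By Lemma 1, each replacement changes the acceptance probability by at most $2^{-\gamma r}$.

**Step 3: apply the second moment method.** All wire bits are now uniform, mutually independent, and independent of $G$. The likelihood ratio against the null is

$$Z=\mathbb E_\phi\prod_{v\in S_0}L_v(y_{\phi(v)}).$$

For independent draws $\phi,\phi'$, the equality $\phi(v)=\phi'(v)$ requires agreement on the $\ell_v$ wires ending at $v$. These agreement events are independent for different $v$. Hence, under the null,

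$$\mathbb EZ^2\le\prod_{v\in S_0}\big(1+\Gamma_v2^{-\ell_v}\big)\le\prod_{v\in S_0}\big(1+2n^{-\delta\rho_v/4}\big)=1+o(1).$$

The total variation distance is therefore $o(1)$. This proves the first part of Definition 1.

**Finding an anomalous vertex.** Append an independent bit to every attribute. It equals 1 with probability $1/\log n$ at a normal vertex, and always equals 1 at an anomalous vertex. The strengths are unchanged, so the same distribution of networks is hard for these laws.

Given a circuit of size $n^{\kappa t}$ that outputs at most $k$ vertices, run it on the original attributes. Report an anomaly if some output vertex has appended bit 1. This test has size at most $n^{2\kappa t}$ and false alarm probability at most $k/\log n$. It reports an anomaly whenever the output contains an anomalous vertex. That event must therefore have probability $o(1)$. ∎

**Remark.** If $\max_v\rho_v<1$ and $\rho(V)<a$, the empty family is a supply for some $\delta>0$. The construction then needs no hard instances, and Step 3 alone rules out every test, without ETH. This proves the last statement of Section 3.

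## C Proofs of Theorems 2 and 3

### C.1 Choosing the meshes

Fix $t\ge1$ and $\kappa\in(0,1]$, and assume that all $\rho_v\le1$. For $U\subseteq V$, let $\Phi(U)$ be the maximum of $\sum_H(s_H-t)$ over families of disjoint $\kappa$-light meshes in $Q[U]$ with orders $s_H\in[t,2t]$. Put

$$\Psi(U)=\Phi(U)+\rho(U)/\kappa,\qquad \pi(P)=|N(P)|+\Psi(P).$$

The function $\Psi$ has three properties.

**(a)** It is monotone and superadditive on disjoint sets. It is additive on disjoint non-adjacent sets, because meshes are connected.

**(b)** We have $\Psi(U\cup X)\le\Psi(U)+3|X|/\kappa$. Indeed, deleting a vertex destroys at most two crosses and removes at most one unit of strength.

**(c)** If $Q[U]$ has a $4t\times4t$ grid minor, then $\Psi(U)\ge t$. This is immediate if $\rho(U)\ge\kappa t$. Otherwise, the minor gives a mesh of order $4t$: take a path through the branch sets of each row, and the union of the branch sets of each column. Its crosses have total strength below $2\kappa t$. So at least $2t$ of them have strength at most $\kappa$, and $\Phi(U)\ge t$.

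**Lemma 4.** *Suppose that $\rho_v\le1-\delta$ for all $v$, and that*

$$\rho(N[P])\le(1-\delta)\big(a+|N(P)|\big)+\frac{\kappa\delta}{20}\,\pi(P)\qquad\text{for all }P\subseteq V. \tag{5}$$

*Then a $(t,\kappa,\delta/2)$-supply exists.*

*Proof.* Choose a family attaining $\Phi(V)$. The supply consists of the first $t$ crosses of each of its meshes. Let $T$ be their terminals.

Fix $P$. For each mesh $H$ of the original family, put $z_H=|V(H)\cap N(P)|$. At most $2z_H$ of its crosses meet $N(P)$. The union of the others is connected, so it lies inside $P$ or outside $N[P]$. Call $H$ *outer* if $z_H<t/4$ and this union lies outside $N[P]$.

Combine an optimal family for $P$ with the surviving crosses of the outer meshes, discarding any mesh whose order falls below $t$. By optimality,

$$\Phi(P)+\sum_{H\text{ outer}}(s_H-t-2z_H)\le\sum_H(s_H-t).$$

A mesh that is not outer has $s_H-t\le t$. It also has either $t\le4z_H$, or more than $t/2$ of its terminals from $T$ inside $P$. Hence $\Phi(P)\le4|N(P)|+2|T\cap P|$, and

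$$\pi(P)\le5|N(P)|+2|T\cap P|+\rho(N[P])/\kappa .$$

Substitution into (5) gives

$$(1-\delta/20)\,\rho(N[P])\le(1-3\delta/4)\big(a+|N(P)|\big)+\tfrac{\kappa}{10}|T\cap P|.$$

This implies (3) with $\delta/2$ in place of $\delta$. ∎

### C.2 Cutting a set into pieces

A *cover of $P$ with width $w$ and excess $s$* consists of a relaxation $\mathcal P$ of width $w$, here allowed to be empty, and a set $Z$, such that

$$N[P]\subseteq Z\cup\bigcup_{P'\in\mathcal P}N[P'],\qquad b(\mathcal P)+|Z|\le|N(P)|+s.$$

By (2), when $\Lambda_w$ is finite, such a cover gives

$$\rho(N[P])\le\Lambda_w\big(a+|N(P)|+s\big). \tag{6}$$

Demaine and Hajiaghayi [2008] proved that, for some integer $g_h$, every $K_h$-minor-free graph of treewidth at least $g_hs$ has an $s\times s$ grid minor. We combine this with the recursive division scheme of Frederickson [1987].

**Lemma 5.** *Let $Q$ have no $K_h$ minor, and put $\theta=12g_h\sqrt{t/\kappa}$. If $w\ge(14\theta)^2$, then every $P$ has a cover of width $w$ and excess $28\theta\,\pi(P)/\sqrt w$.*

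*Proof.* A $4tj\times4tj$ grid contains $j^2$ disjoint $4t\times4t$ grids. By (a) and (c), every $U\subseteq V$ therefore satisfies

$$\mathrm{tw}(Q[U])+1\le4g_h\big(\sqrt{t\Psi(U)}+t\big).$$

A *state* is a triple $(P',Y,q)$ with $N(P')\subseteq Y\subseteq V\setminus P'$, $q\ge w/3$, and $|Y|+\Psi(P')\le q$. By (b), $\Psi(P'\cup Y)\le3q/\kappa$. Since $q\ge t$,

$$\mathrm{tw}(Q[P'\cup Y])+1\le\theta\sqrt q. \tag{7}$$

Start from $(P,N(P),\max\{\pi(P),w\})$. A state with $q\le w$ is a leaf. Split any other state as follows.

Give each $U\subseteq P'\cup Y$ the weight $|U\cap Y|+\Psi(U\cap P')$. By (a), two disjoint sets cannot both have weight above $q/2$. So some bag $S$ of an optimal tree decomposition of $Q[P'\cup Y]$ leaves only components of weight at most $q/2$. Otherwise, directing each bag toward its heavy component would produce two disjoint heavy components.

Weight is additive over components. We can therefore group them into non-adjacent sets $U_1,U_2$ of weights at most $\alpha_1q$ and $\alpha_2q$, where $\alpha_1+\alpha_2=1$ and $\alpha_i\in[1/3,2/3]$. The two children are

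$$(P_i,Y_i,q_i)=\big(U_i\cap P',\ (U_i\cap Y)\cup S,\ \alpha_iq+\theta\sqrt q\big).$$

They are states by (7). Their sets $P_i\cup Y_i$ together cover $P'\cup Y$, and $|Y_1|+|Y_2|\le|Y|+2\theta\sqrt q$. The recursion ends because $q_i\le(2/3+1/14)q$.

We claim that the sum of $\theta\sqrt{q'}$ over all split states in the subtree of a state with parameter $q$ is at most

$$f(q)=14\theta q/\sqrt w-8\theta\sqrt q.$$

At a leaf, $f(q)\ge0$ because $q\ge w/3$. At a split state, use $14\theta/\sqrt w\le1$ and $\sqrt{\alpha_1}+\sqrt{\alpha_2}\ge1.39$ to get

$$f(q_1)+f(q_2)+\theta\sqrt q\le14\theta q/\sqrt w+(3-8\cdot1.39)\,\theta\sqrt q\le f(q).$$

This proves the claim. The leaves consequently satisfy $\sum|Y|\le|N(P)|+28\theta\pi(P)/\sqrt w$. This also holds when the root is a leaf.

The nonempty sets $P'$ at the leaves are disjoint and non-adjacent. By (7), they are pieces of width $w$. Let them form $\mathcal P$, and let $Z$ be the union of the sets $Y\setminus N(P')$ over all leaves. ∎

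### C.3 Proof of Theorem 2

Take $\kappa=\kappa(\delta/2)$ from Proposition 1, and put

$$C=(6720g_h)^2/(\kappa^3\delta^2),\qquad \varepsilon=\kappa/(2C),\qquad t=\lfloor w/C\rfloor .$$

Since $w\ge1/\varepsilon$, we have $\kappa t\ge\varepsilon w\ge1$. Since $w\ge Ct$, we have $28\theta/\sqrt w\le\kappa\delta/20$. In particular, Lemma 5 applies.

Together with (6) and $\Lambda_w\le1-\delta$, Lemma 5 gives (5). Lemma 4 then provides a $(t,\kappa,\delta/2)$-supply. By Proposition 1, the problem is $\kappa t$-hard, and hence $\varepsilon w$-hard. ∎

### C.4 Proof of Theorem 3

**(i)** Take $\kappa=\kappa(1/4)$ and $t=\lceil c/\kappa\rceil$. We will choose $\varepsilon\le1/2$, so all $\rho_v\le1/2$. We use two published results.

- Graphs without a $4t\times4t$ grid minor have treewidth at most some number $w_t$ [Robertson and Seymour, 1986].
- If a graph has at most $\nu\ge1$ disjoint models of this grid, then some $O_t(\nu\log(\nu+1))$ vertices meet all its models [Cames van Batenburg et al., 2019].

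Fix $P$. By (a) and (c), $Q[P]$ has at most $\Psi(P)/t$ disjoint models. So there is $X\subseteq P$ with $|X|=O_t(\Psi(P)\log k)$ and $\mathrm{tw}(Q[P\setminus X])\le w_t$. If there are no models, take $X=\emptyset$.

At most $\Delta(|X|+|N(P)|)$ vertices of $P\setminus X$ have a neighbor in $X\cup N(P)$. Mark a bag containing each of them in a rooted optimal tree decomposition of $Q[P\setminus X]$. Close the marked set under lowest common ancestors. This at most doubles its size, and each component of the remaining tree is adjacent to at most two marked bags [Fomin et al., 2012].

Let $X'$ be the union of the marked bags. Every component of $Q[P\setminus(X\cup X')]$ has all its neighbors in at most two marked bags. These components are therefore pieces of width $w=2w_t+2$, and their total cost is at most $\Delta|X'|$.

With $Z=X\cup X'\cup N(P)$, they form a cover of excess $C'\pi(P)\log k$, where $C'$ depends only on $t$ and $\Delta$. Set $\varepsilon=\min\{1/2,\kappa/(40C')\}$. Then (6) gives (5) with $\delta=1/2$. Apply Lemma 4 and Proposition 1.

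**(ii)** Take $\varepsilon=\kappa=\kappa(1/2)$ and $t=\lceil c/\kappa\rceil$. If $\mathrm{tw}(Q)>w_t$, then $Q$ contains a mesh of order $t$. It is $\kappa$-light because $\rho(V)\le\kappa$.

This single mesh satisfies (3) with $\delta=1/2$. A nonempty proper subset $P$ has $|N(P)|\ge1$, and $P=V$ contains all the terminals. Apply Proposition 1. ∎

## References

[Addario-Berry et al., 2010] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38(5), 2010.

[Arias-Castro et al., 2011] E. Arias-Castro, E. J. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 39(1), 2011.

[Blanc et al., 2025] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[Bodlaender et al., 2016] H. L. Bodlaender, F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh, and D. M. Thilikos. (Meta) kernelization. *Journal of the ACM*, 63(5), 2016.

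[Brennan et al., 2018] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[Cames van Batenburg et al., 2019] W. Cames van Batenburg, T. Huynh, G. Joret, and J.-F. Raymond. A tight Erdős–Pósa function for planar minors. *Advances in Combinatorics*, 2019.

[Chen and Zhou, 2016] F. Chen and B. Zhou. A generalized matching pursuit approach for graph-structured sparsity. In *IJCAI*, 2016.

[Choi et al., 2026] I. Choi, P. Patil, and A. Rinaldo. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995, 2026.

[Demaine and Hajiaghayi, 2008] E. D. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, 28(1), 2008.

[Elimelech and Huleihel, 2025] D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.

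[Fomin et al., 2012] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. In *FOCS*, 2012.

[Frederickson, 1987] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16(6), 1987.

[Ghoshal et al., 2024] S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212, 2024.

[Goldreich and Levin, 1989] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[Hegde et al., 2015] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 2015.

[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

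[Kushilevitz and Mansour, 1993] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

[Ma and Wu, 2015] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3), 2015.

[Marx, 2010] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[Robertson and Seymour, 1986] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1), 1986.

[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[Wu et al., 2017] N. Wu, F. Chen, J. Li, J. Huai, and B. Li. Query-driven discovery of anomalous subgraphs in attributed graphs. In *IJCAI*, 2017.

[Zhang et al., 2014] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
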